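# A Sharp Label Threshold for Semi-supervised Regression on Eigenfunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

The semi-supervised algorithm of Ji et al. (2012) fits the labels by ordinary least squares on the top $s$ eigenfunctions of a kernel integral operator. We determine how many random labels per eigenfunction it needs for a Sobolev kernel with uniform inputs on the $d$-dimensional torus. With unlimited unlabeled data and $n\ge\alpha s$ labels, its expected squared error is within a constant factor of the best approximation error, for every square integrable target, provided that $\alpha>1$ when $d\ge2$, and $\alpha>\pi/(4-\pi)\approx3.66$ when $d=1$. Earlier guarantees need order $s\log s$ labels. Both thresholds are sharp. Below the second, the error can be too large by a power of $n$, whereas the same algorithm without unlabeled data loses at most a power of $\log n$.

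## 1. Introduction

Many semi-supervised methods build a basis from the unlabeled examples and spend the labels only on its coefficients. Ji et al. (2012) study the plainest such method, least squares on the top $s$ eigenfunctions of an integral operator. For deterministic labels and bounded eigenfunctions, their guarantee requires about $s^2$ labels. We ask how many labels per eigenfunction this algorithm actually needs.

Matrix concentration reduces the requirement to order $s\log s$ (Gröchenig et al., 2007; Cohen et al., 2013). That argument bounds the smallest eigenvalue of the Gram matrix, and for this purpose the logarithm is unavoidable, because a random sample leaves holes. Linear sample sizes have been reached by changing the method. One can select and weight the points (Chen & Price, 2019; Dolbeault & Cohen, 2022; Chkifa & Dolbeault, 2023). One can also keep random points and use multilevel or local estimators, which attain optimal rates over smoothness classes (Krieg, 2019; Krieg & Sonnleitner, 2024). For ordinary least squares, Mourtada (2022) obtains linear sample sizes under a small-ball condition with dimension-free constants, which trigonometric polynomials violate. For the trigonometric design, simulations by Nordio et al. (2007) suggest a transition in the lower tail of the spectrum near $s/n=0.35$, and Xu & Shen (2026) study the expected error caused by noise.

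In this work, we keep the algorithm and its random labels unchanged. We treat the periodic form of the example that Ji et al. give for their assumptions, and find the exact threshold in every dimension. To our knowledge, it was not previously known that any constant ratio $n/s$ suffices for all targets.

The answer does not follow from the spectrum of the Gram matrix. A deterministic residual does not average out like noise, and could line up with the directions that the holes leave unstable. The main step of our proof rules this out by comparing the fit with a second fit in which a hole has been resampled.

Section 2 describes the setting, Section 3 states the bounds, Section 4 proves them, and Section 5 lists what remains open.

## 2. Algorithm and Setting

The inputs are independent and uniform on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The labels are $y=f(x)$ with $f\in L^2$, and $\|\cdot\|$ is the $L^2$ norm. For $p>1$, we use the Sobolev kernel
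$$\kappa(x,x')\propto\sum_{k\in\mathbb Z^d}(1+\|k\|_2)^{-pd}e^{2\pi ik\cdot(x-x')},$$
with reproducing kernel Hilbert space $\mathcal H_\kappa$. Its integral operator $L$ has eigenvalues $\lambda_j\asymp j^{-p}$ and bounded eigenfunctions. For $p>2$, these are assumptions A1 and A2 of Ji et al.

Let $V_m$ be the space of real trigonometric polynomials with frequencies $\|k\|_2\le m$. We take $s=\dim V_m$, so that no eigenspace is split.

**Algorithm 1** (Ji et al., 2012)

1. Receive inputs $x_1,\dots,x_N$, of which the first $n$ are labeled.
2. Compute the top $s$ eigenfunctions of $\widehat L_Nh=\frac1N\sum_{i\le N}\kappa(x_i,\cdot)h(x_i)$.
3. Return the function $\widehat g$ in their span that minimizes $\sum_{i\le n}(\widehat g(x_i)-y_i)^2$.

For $N=\infty$, the operator is $L$ and the span is $V_m$. Let $Z$ be the $s\times n$ matrix of values of an orthonormal basis of $V_m$ at the labeled inputs. For $n\ge s$, it has rank $s$ almost surely.

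## 3. Generalization Error Bounds

### 3.1. Infinitely many unlabeled examples

For $q>0$, define
$$b(q)=\frac4\pi\int_0^1\frac{u^q}{1+u^2}\,du=\frac2\pi\int_0^\infty\frac{e^{-qy}}{\cosh y}\,dy .$$
This function decreases continuously from $1$ to $0$. Put
$$\alpha_1=\frac1{b(2)}=\frac{\pi}{4-\pi},\qquad \alpha_d=1\quad(d\ge2).$$

**Theorem 1.** *Let $N=\infty$ and $\alpha>\alpha_d$. There is a constant $C=C(\alpha,d)$ such that, whenever $n\ge\max(\alpha s,C)$, every $f\in L^2$ satisfies*
$$\mathrm E\|\widehat g-f\|^2\le C\min_{h\in V_m}\|h-f\|^2 .$$

**Remark 1** Suppose that $\|f-g\|\le\varepsilon$ for some $g$ with $\|g\|_{\mathcal H_\kappa}\le R$. The minimum above is then at most $(\varepsilon+R\sqrt{\lambda_{s+1}})^2$. For $\varepsilon\le R$, Algorithm 1 therefore reaches expected error $O(\varepsilon^2)$ with $O((R/\varepsilon)^{2/p})$ labels. Ji et al. require order $(R/\varepsilon)^{4/(p-1)}\ln^2N$ labels and a uniform bound on $f-g$.

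**Remark 2** With $n<s$, the algorithm cannot reproduce all of $V_m$, so $\alpha_d=1$ cannot be lowered. The next theorem shows the same for $\alpha_1$.

**Theorem 2.** *Let $d=1$, $N=\infty$ and $n/s\to\alpha\in(1,\alpha_1)$. Let $q\in(0,2)$ solve $b(q)=1/\alpha$. There are integers $k_n>m$ such that, for $f(x)=\sqrt2\,\varepsilon\cos(2\pi k_nx)$,*
$$\|\widehat g-f\|^2=\varepsilon^2\,n^{2/q-1+o(1)}\quad\text{in probability.}$$

**Remark 3** The best squared approximation error of this target is $\varepsilon^2$. With two labels per eigenfunction, $q\approx0.80$, and the algorithm loses a factor of about $n^{1.5}$.

### 3.2. Finitely many unlabeled examples

Fix the labeled sample and let $N\to\infty$. Almost surely, $\widehat L_N\to L$ in operator norm on $\mathcal H_\kappa$. Since $\lambda_s>\lambda_{s+1}$, the top eigenspaces converge, and so do the outputs. Thus Theorem 2 persists when $N$ grows fast enough with $n$. By Markov's inequality, Theorem 1 also persists as a bound in probability. The other extreme behaves differently.

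**Theorem 3.** *Let $d=1$, $N=n$ and $n/s\to\alpha>1$. If $\|f-g\|\le\varepsilon$ and $\|g\|_{\mathcal H_\kappa}\le R$, then*
$$\|\widehat g-f\|^2=O_P\big((\varepsilon^2+R^2n^{-p})\log^pn\big).$$

**Remark 4** Taking $g=0$ for the targets of Theorem 2 shows that unlabeled data can increase the error of Algorithm 1 by a power of $n$. Krijthe & Loog (2016) observed a related harmful effect for a least squares classifier.

## 4. Analysis

Let $X=\{x_1,\dots,x_n\}$, $\langle u,v\rangle_X=\sum_iu(x_i)v(x_i)$ and $\|u\|_X^2=\sum_i|u(x_i)|^2$. Write $\nu=n^{1/d}$, and let $|x|$ be the sup-norm distance from $x\in\mathbb T^d$ to $0$. Define
$$\Lambda(x)=\sup\{|h(x)|:h\in V_m,\ \max_X|h|\le1\},\qquad K(x)=\sup\{h(x)^2:h\in V_m,\ \|h\|_X\le1\}.$$
Then $K\le\Lambda^2$ and $\int K=\operatorname{tr}(ZZ^\top)^{-1}$. The least squares fit $\widehat u$ of a real or complex function $u$ satisfies
$$|\widehat u(0)|\le\sqrt{K(0)}\,\sup\{|\langle h,u\rangle_X|:h\in V_m,\ \|h\|_X\le1\}.\tag{1}$$

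We write $D_\ell$ for the Dirichlet kernel of degree $\ell$ with $D_\ell(0)=1$. It satisfies $|D_\ell(x)|\le\min\{1,1/(2(2\ell+1)|x|)\}$. Constants $C,c$, and the meaning of "large", may depend on fixed parameters but never on $n,m,t$ or $f$. Auxiliary symbols are local to each proof.

### 4.1. Analysis above the threshold

Call $(\beta,q)$ *admissible* if $q>0$ and either $d=1$ and $\beta=b(q)$, or $d\ge2$ and $0<\beta<1$. For fixed $\delta\in(0,1)$ and integers $t$, let
$$a_t=e^{\delta t},\qquad W_t=\{x:\nu|x|\le a_t\},\qquad w(x)=(1+\nu|x|)^{-2d}.$$
The first lemma traces instability to rare local events.

**Lemma 1.** *Let $(\beta,q)$ be admissible and $\beta_0<\beta$. There is $t_0$ such that, for large $n$ and $s\le\beta_0n$, there are events $\mathcal E_t$, $t>t_0$, determined by $X\cap W_t$, with*
$$\Pr(\mathcal E_t)\le2a_t^{d+1}e^{-qt}.$$
*Call $X$ $t$-regular if $t\ge t_0$ and no $\mathcal E_u$ with $u>t$ occurs. A $t$-regular sample has the following properties.*

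- **R1** *$\Lambda(x)\le e^{t+1}(1+\nu|x|)^{2/\delta}$ for all $x$.*
- **R2** *For all $u>t$, $W_u$ contains at most $2(2a_u)^d$ sample points.*
- **R3** *If $d=1$ and $a_t^3\le n/2$, every arc of length $a_t^{3/2}/n$ inside $\{n|x|\le a_t^3/2\}$ contains at least $0.9a_t^{3/2}$ isolated sample points, meaning points with no other sample point within $0.02/n$.*

By R1 and translation invariance,
$$\mathrm E\Lambda(x)^{q'}\le C\quad\text{for }0<q'<q-(d+1)\delta.\tag{2}$$
The second lemma compares the residual $r=f-\widehat g$ with the residual after resampling.

**Lemma 2.** *Let $X$ be $t$-regular, with $t$ large and $a_t^3\le\nu/2$. Let $X'$ be a full-rank sample that agrees with $X$ outside $W_t$ and has at most $(2a_t)^d$ points in $W_t$. Let $r'$ be its residual, and put*
$$S=|r'(0)|^2+\sum_{y\in X\cup X'}w(y)|r'(y)|^2 .$$
*Then $|r(0)|^2\le Ca_t^{14d}e^{q_0t}S$ with $q_0=8$. If $d=1$ and $b(9)/4\le s/n\le0.28$, the same holds with $q_0=2$.*

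The improvement to $q_0=2$ produces the exact value of $\alpha_1$. We first deduce the theorem and then prove the lemmas.

**Proof of Theorem 1** Let $n_*$ be the given sample size. If $d\ge2$, or if $d=1$ and $s/n_*\le b(9)/2$, take $q_0=8$ and $q=9$. Otherwise take $q_0=2$ and $q>2$ with $b(q)>1/\alpha$. In each case we can fix $\beta_0,\beta,c$ so that both lemmas apply to all $n$ in $\mathcal N=\{n:|n-n_*|\le cn_*\}$. Choose $\delta$ with $20d\delta<q-q_0$.

*Reduction to exponentials.* We have $\|\widehat g\|^2\le\operatorname{tr}(ZZ^\top)^{-1}\sum_i|f(x_i)|^2$. Deleting $x_i$ increases the trace and makes it independent of $f(x_i)$. By (2), the quadratic form $f\mapsto\mathrm E\|f-\widehat g\|^2$ is therefore bounded on complex $L^2$. It is translation invariant, hence diagonal in the Fourier basis, and it vanishes on $V_m$. It suffices to bound it uniformly for $f(x)=e^{2\pi ik\cdot x}$.

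Fix such an $f$, and call its risk $\rho(n)$. Translating the sample translates $|r|$, and $\|r\|_X^2\le n$. Hence
$$\mathrm E|r(y)|^2=\rho(n)\ \text{ for all }y,\qquad \mathrm E\sum_{y\in X}w(y)|r(y)|^2\le n\int w\le C.\tag{3}$$
By (1) and (2), we also have the crude bound $\rho(n)\le Cn$ on $\mathcal N$.

*Decomposition by scale.* Let $|n-n_*|\le cn_*/2$. Fix a large $t_1\ge t_0$, and let $\tau$ be the least $t\ge t_1$ for which $X$ is $t$-regular. It is finite almost surely, and $\tau=t>t_1$ implies $\mathcal E_t$.

First consider $\tau=t_1$. The leave-one-out identity gives $r(0)=(1+K(0))r^+(0)$, where $r^+$ is the residual after adding $0$ to the sample. Translation invariance and exchangeability give $\mathrm E|r^+(0)|^2\le1$. This case therefore contributes at most $(1+e^{2t_1+2})^2$ to $\rho(n)$.

If $\tau=t>t_1$ and $a_t^3>\nu/2$, then (1) gives $|r(0)|^2\le Cne^{2t}\le Ca_t^{3d}e^{2t}$.

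For each remaining $t$, condition on $X\cap W_t$, and let $j$ be its size. By R2, we need only consider $j\le Ca_t^d$. Form $X'$ by replacing these points with $j'=\lfloor(2a_t)^d\rfloor$ fresh uniform points of $W_t$. Then $X'$ is distributed as an independent uniform sample of size $n'=n-j+j'$, conditioned to have $j'$ points in $W_t$. That binomial count has mean $j'+O(1)$, because $a_t^{2d}\le n$. The conditioning event thus has probability at least $ca_t^{-d/2}$, and (3) gives
$$\mathrm E[S\mid X\cap W_t]\le Ca_t^{d/2}\big(1+(j+1)\rho(n')\big).$$

Since $\mathcal E_t$ is determined by $X\cap W_t$, the two lemmas yield
$$\rho(n)\le(1+e^{2t_1+2})^2+C\sum_{t>t_1}a_t^{18d}e^{-(q-q_0)t}\Big(1+\max_{n'}\rho(n')\Big).\tag{4}$$
Here the maximum is over $|n'-n|\le C\min(a_t^d,n^{1/3})$, and $C$ does not depend on $t_1$.

*Closing the inequality.* Let $\Gamma=\max_{n\in\mathcal N}\rho(n)/(1+|n-n_*|)$. If the maximizer satisfies $|n-n_*|>cn_*/2$, the crude bound gives $\Gamma\le C$. Otherwise, apply (4) at the maximizer, using $\rho(n')\le Ca_t^d(1+|n-n_*|)\Gamma$. This gives
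$$\Gamma\le(1+e^{2t_1+2})^2+C(1+\Gamma)\sum_{t>t_1}a_t^{-d}.$$
Choose $t_1$ so that the coefficient of $1+\Gamma$ is at most $1/2$. Then $\rho(n_*)\le\Gamma\le C$. □

**Proof of Lemma 2** The residual $r$ equals $r'$ minus the fit of $r'$ on $X$. By (1) and R1,
$$|r(0)|\le\sqrt S+e^{t+1}\sup_{\|h\|_X\le1}|\langle h,r'\rangle_X|.\tag{5}$$
Every $h\in V_m$ satisfies $\langle h,r'\rangle_{X'}=0$, and the two samples differ only in $W_t$. By R2 and Cauchy–Schwarz,
$$|\langle h,r'\rangle_X|\le Ca_t^{3d/2}\sqrt S\,\sup_{W_t}|h|.\tag{6}$$
If $\|h\|_X\le1$, then R1 gives $\sup_{W_t}|h|\le Ce^{3t}$. This proves the first claim.

For the second claim, we make $h$ bounded on $W_t$ by moving a few zeros to the origin. Measure lengths in units of $1/n$, so that $h$ has exponential type at most $0.28\pi$ and $w(y)=(1+|y|)^{-2}$. Put $a=a_t$, $H=a^{3/2}$, $\eta=0.01$ and $k=\lceil3/\delta\rceil$.

*Step 1: for each $j=1,\dots,k$, there is a point $z_j$ within $3H$ of $ja^2$, at distance at least $\eta$ from $X$, with $|h(z_j)|\le2$.* By R3, there is a sample point $y$ within $H$ of $ja^2$, and $[y-H,y+H]$ contains at least $1.8H-1$ isolated points $x$. Suppose that no $x\pm\eta$ qualifies. Then $Q=h^2-4$ has at least $3.6H-2$ zeros within $H+\eta$ of $y$, while $|Q(y)|\ge3$.

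The Poisson inequality in a half-plane and R1 give $\log|h(z)|\le0.28\pi|\operatorname{Im}z|+Ct$ for complex $|z|\le a^3$. Jensen's formula on the circle of radius $e(H+\eta)$ about $y$ then bounds the number of those zeros by $1.12eH+Ct<3.1H+Ct$. For large $t$, this is a contradiction.

*Step 2: creating zeros.* The matrix $[D_m(z_i-z_j)]$ equals $I+O(a^{-2})$. Hence some $h_0=\sum_jc_jD_m(\cdot-z_j)$ with $|c_j|\le4$ agrees with $h$ at every $z_j$. It satisfies $|h_0|\le C$ and $|h_0|\le Ca^2\sqrt w$. By R2, $\sum_Xw\le Ca$, so $\|h-h_0\|_X\le Ca^{5/2}$.

*Step 3: moving them.* Let
$$\chi(y)=\prod_{j=1}^k\frac{\sin(\pi y/n)}{\sin(\pi(y-z_j)/n)},\qquad h_1=h_0+\chi\,(h-h_0).$$
Multiplication by $\chi$ replaces the zeros $z_j$ by zeros at the origin, so $h_1\in V_m$. On $W_t$ we have $|\chi|\le(C/a)^k\le Ce^{-3t}$, and therefore $|h_1|\le C$.

At sample points with $|y|\le4ka^2$, at most one factor of $\chi$ exceeds a constant, and that factor is at most $Ca^2$. For $|y|>4ka^2$, every factor is $1+O(a^2/|y|)$. Thus $|1-\chi|\le Ca^4\sqrt w$ on $X$, and
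$$|\langle h-h_1,r'\rangle_X|\le Ca^4\|h-h_0\|_X\sqrt S\le Ca^{13/2}\sqrt S.$$
Apply (6) to $h_1$ and substitute both bounds in (5). □

**Proof of Lemma 1** Let $m^+$ be the radius of the Euclidean ball of volume $\beta n$. For a constant $M\ge1$, let $\mathcal B_t(y)$ be the event that some $h\in V_{m^+}$ satisfies
$$|h|\le1\text{ on }X\cup\{x:\nu|x-y|\ge Mt\},\qquad|h(y)|\ge e^t/2,\qquad\|h\|_\infty\le e^{t+\sqrt t}.$$
This event depends only on the sample within $Mt/\nu$ of $y$. Section 4.2 proves the following bound.

**Proposition 1.** *For admissible $(\beta,q)$ and large $n$ and $t$, we have $\Pr(\mathcal B_t(y))\le a_te^{-qt}$.*

Put $D=2/\delta$. Choose $\sigma>0$ with $m+\sqrt d\,\sigma\nu\le m^+$, and set $M=1+e^2/(2\sigma)$. For large $u$, the set $\{\nu|y|\le\sqrt{a_u}\}$ has a net of mesh $u^{-D-1}/\nu$ with at most $a_u^d$ points. Let $\mathcal A_u$ be the union of $\mathcal B_u(y)$ over this net. It is determined by $X\cap W_u$ and has probability at most $a_u^{d+1}e^{-qu}$.

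Suppose that some $h\in V_m$ with $\max_X|h|\le1$ violates R1. Let $y$ maximize $|h(x)|(1+\nu|x|)^{-D}$, and put $u=\lfloor\log|h(y)|\rfloor>t$. Then $1+\nu|y|\le\sqrt{a_u}$ and $|h(x)|\le e^{u+1}(1+\nu|x-y|)^D$.

With $\ell=\lfloor\sigma\nu/u\rfloor$, the polynomial $\omega(x)=\prod_{j\le d}D_\ell(x^{(j)})^u$ satisfies
$$|\omega(x)|\le\min\{1,u/(2\sigma\nu|x|)\}^u.$$
Hence $h\,\omega(\cdot-y)\in V_{m^+}$ is bounded by $1$ on $X$ and wherever $\nu|x-y|\ge(M-1)u$. It is bounded by $Cu^De^u$ everywhere. By Bernstein's inequality, its modulus is at least $e^u/2$ at the net point nearest to $y$. Thus $\mathcal A_u$ occurs.

If $a_u\le\nu/2$, let $\mathcal C_u$ be the event that the count in R2 is exceeded or, for $d=1$, that some arc of length $\sqrt{a_u}/n$ inside $\{n|x|\le a_u/2\}$ has fewer than $0.9\sqrt{a_u}$ isolated points. Otherwise let $\mathcal C_u$ be empty, since the count bound is then automatic.

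Chernoff's bound controls the count. For the arcs, it suffices to test $O(a_u)$ fixed arcs of length $0.99\sqrt{a_u}/n$. For each, condition on the number of points in its $0.02/n$-neighborhood. This number is within $1\%$ of its mean except with probability $e^{-c\sqrt{a_u}}$. The number of isolated points then has conditional mean at least $0.93\sqrt{a_u}$, and moving one point changes it by at most $4$. The bounded differences inequality gives $\Pr(\mathcal C_u)\le Ca_ue^{-c\sqrt{a_u}}$.

Take $\mathcal E_u=\mathcal A_u\cup\mathcal C_u$. Property R3 follows from the case $u=3t$. □

### 4.2. Analysis of the local events

We take $y=0$ throughout.

**Proof of Proposition 1 for $d\ge2$** We combine a local dimension count in the manner of Landau (1967) with a triangular determinant argument of the kind used for greedy bases (DeVore et al., 2013). Fix $\beta<\beta_1<\beta_2<\beta_3<1$.

For a cube $B$ and a level $u$, let $S_j$ be the set of $x\in B$ at which $|h(x)|\ge e^{-u}$ for some $h\in V_{m^+}$ satisfying
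$$\|h\|_\infty\le1,\qquad|h(x_i)|\le2e^{-t}\quad\text{for all }i<j.$$
Call $j$ *new* if $x_j\in S_j$. The set $S_j$ depends only on earlier points. Therefore, for every $\pi_0\in[0,1]$ and $k$,
$$\Pr(\text{all }|S_j|\ge\pi_0\text{ and fewer than }k\text{ indices are new})\le\Pr(\mathrm{Bin}(n,\pi_0)<k).\tag{7}$$
On $\mathcal B_t(0)$, divide the witnessing polynomial by its sup norm to obtain $h_*$. Then $|h_*(0)|\ge e^{-\sqrt t}/2$, and every $S_j$ contains $B\cap\{|h_*|\ge e^{-u}\}$.

*Few indices are new.* Let $B$ have side $\rho/\nu$, with $\rho\le t$ large. Measure lengths in units of $1/\nu$, so that the frequencies lie in a ball of volume $\beta$. For small $\xi>0$ and $\ell=\lceil\xi^2\rho/10\rceil$, take the product probability density whose factors are proportional to $(\sin(\xi x/\ell)/x)^{2\ell}$. Let $\psi$ be its convolution with the indicator of the cube of side $(1+\xi)\rho$ concentric with $B$.

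The function $\psi$ is nonnegative, has spectrum in $[-\xi,\xi]^d$, and is at least $1-e^{-c\rho}$ on $B$. Its translates by $(1+\xi)\rho\mathbb Z^d$ sum to $1$. If $\|h\|_\infty\le1$, the periodization of $h\psi$ is thus within $2e^{-c\rho}$ of $h$ on $B$. By Poisson summation, it lies in a fixed space of dimension at most $\beta_1\rho^d$, provided that $\xi$ is small enough.

Suppose that $k=\lceil\beta_2\rho^d\rceil$ indices are new, with witnesses $h_j$. In the $k\times k$ matrix $[h_j(x_i)]$, set the entries with $i<j$ to zero. The resulting triangular matrix has determinant at least $e^{-uk}$ in modulus. Its entries are at most $1$, and it is entrywise within $4e^{-c\rho}$ of a matrix of rank at most $k\beta_1/\beta_2$. Multiplying its singular values gives
$$e^{-u}\le k\,(4e^{-c\rho})^{1-\beta_1/\beta_2}.$$
This is false for $u=c_1\rho$ with a small constant $c_1$. At that level, fewer than $k$ indices are new.

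For $B=\mathbb T^d$, we have $\dim V_{m^+}\le\beta_1n$ directly. The same argument shows that, for $t\ge\nu$ and $u=c_1t$, fewer than $\lceil\beta_2n\rceil$ indices are new.

*The range $t>A\nu$.* A univariate trigonometric polynomial of degree $\ell$ satisfies $\|h\|_\infty\le(14/|E|)^{2\ell}\sup_E|h|$ for every $E\subset\mathbb T$ of positive measure (Nazarov, 1993). Applying this one coordinate at a time, starting at a maximum of $|h_*|$, gives
$$|\{|h_*|<e^{-c_1t}\}|\le14d\,e^{-ct/\nu}.$$
By (7), for a large constant $A$ and large $n$,
$$\Pr(\mathcal B_t(0))\le2^n(14d\,e^{-ct/\nu})^{(1-\beta_2)n}\le e^{-c'tn/\nu}\le e^{-qt}.$$

*The range $t\le A\nu$.* Keep the rescaled units. For a Euclidean unit vector $v$, the function $\phi(z)=h_*(zv)$ satisfies $|\phi(z)|\le e^{C|\operatorname{Im}z|}$. By subharmonicity, some $z_0$ with $|z_0|=\sqrt t$ and $|\operatorname{Im}z_0|\ge\sqrt t/2$ has $\log|\phi(z_0)|\ge-C\sqrt t$. The Poisson inequality at $z_0$ gives $\int_{\sqrt t}^\infty z^{-2}\log(1/|\phi(z)|)\,dz\le C$. Averaging over $v$,
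$$\int_{\|x\|_2\ge\sqrt t}\frac{\log(1/|h_*(x)|)}{\|x\|_2^{d+1}}\,dx\le C.$$

Consider the cubes $B_j$ centered at $0$ with sides $\rho_j=2^{-j}t/A$, for $1\le j\le J$. We have $\sum_{j:x\in B_j}\rho_j^{-d-1}\le C\|x\|_2^{-d-1}$. Hence, for some $j$, the integral of $\log(1/|h_*|)$ over $B_j\cap\{\|x\|_2\ge\sqrt t\}$ is at most $C\rho_j^{d+1}/J$.

Take $J$ to be a large constant. For large $t$, Markov's inequality shows that $|h_*|\ge e^{-c_1\rho_j}$ on at least a fraction $\beta_3$ of this cube. By (7) and Chernoff's bound,
$$\Pr(\mathcal B_t(0))\le\sum_{j\le J}e^{-c\rho_j^d}\le e^{-qt},$$
since $d\ge2$. □

In one dimension, the constant in the exponent matters, and the next proposition supplies it. Identify $\mathbb T$ with the unit circle. Let $E\not\ni1$ be a nonempty finite union of nondegenerate closed arcs. Let $G$ be the Green function of $\widehat{\mathbb C}\setminus E$ with pole at $1$, and put $\gamma=\int_{\mathbb T}G$. The mean value property and reflection give $G(0)=G(\infty)=\gamma$.

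**Proposition 2.** *For every $q>0$, we have $\int_{\mathbb T}e^{-qG}\le e^{-q\,b(q)\gamma}$.*

*Proof.* We use Littlewood's subordination argument. The map $\zeta=i(1+z)/(1-z)$ sends $E$ to a compact subset of $\mathbb R$. If $\mu$ is its equilibrium measure, then
$$G=\int\log|\zeta-\xi|\,d\mu(\xi)+\text{const}.\tag{8}$$
In the disc, $\arg(\zeta-\xi)\in(0,\pi)$. Hence $G=\operatorname{Re}F$ for an analytic $F$ with values in the half-strip $\{u+i\theta:u>0,\ |\theta|<\pi/2\}$.

Start planar Brownian motion at $i\theta$, and let $Y_\theta$ be its real part on leaving the full strip. Let $T$ be independent, with density $\frac q2e^{-q|y|}$. The function $U(u+i\theta)=2\Pr(T+Y_\theta>u)$ is bounded and harmonic, and equals $e^{-qu}$ on the boundary of the half-strip. It therefore dominates the subharmonic function $e^{-qu}$ there. The mean value property gives $\int e^{-qG}\le U(F(0))$.

The variable $T+Y_\theta$ is a centered Gaussian with random variance. That variance is an independent exponential variable plus the exit time, and the exit time is stochastically largest at $\theta=0$. Thus $U(F(0))\le U(\gamma)$.

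Finally, $Y_0$ has the log-concave density $1/(\pi\cosh y)$. Convolution and passage to tails preserve log-concavity, so $U$ is log-concave on $\mathbb R$. Since $U(0)=1$ and $U'(0)=-q\,\mathrm Ee^{-q|Y_0|}=-q\,b(q)$, the claim follows. □

**Proof of Proposition 1 for $d=1$** Put $m'=\lfloor m^+\rfloor$, so that $2m'\le\beta n$.

*The range $t>An$.* Let $\theta=e^{-(t-3n)/(\beta n)}$. If $2m'+1$ sample points are pairwise at least $\theta/n$ apart, Lagrange interpolation on the circle gives
$$|h(0)|\le(2m'+1)\frac{(n/2\theta)^{2m'}}{(m'!)^2}\le e^{2n}\theta^{-\beta n}=e^{t-n},$$
so $\mathcal B_t(0)$ fails. Otherwise, the whole sample lies within $\theta/n$ of at most $\beta n$ of its points. This has probability at most $2^n(2\theta)^{(1-\beta)n}\le C^ne^{-t(1-\beta)/\beta}$. Chebyshev's integral inequality gives $b(q)<1/(1+q)$, so the last bound is at most $e^{-qt}$ for a large constant $A$.

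*The range $t\le An$.* Let $I=\{|x|<Mt/n\}$, or $I=\mathbb T$ if $Mt/n\ge1/2$. Choose positive constants $\xi,\mu,H,\sigma$, in this order, with $\xi<1/5$ and
$$(5q+2)\xi\le\delta,\quad2\mu^{(1-\beta)/2}\le e^{-qA},\quad\frac{2Me^{-qH}}\mu\le\xi,\quad\sigma\le\min\Big\{\frac\xi H,\frac{1-\beta}{4A}\Big\}.$$

*Step 1: crowded points.* Call a sample point in $I$ *crowded* if an earlier point of $I$ lies within $2\eta/n$. For a large constant $B$, fewer than $Bt$ points fall in $I$, except with probability $e^{-qt}$. Until that many have fallen, each new point is crowded with conditional probability at most $4\eta Bt/n$. The probability of at least $\sigma t$ crowded points is thus at most $e^{-qt}+(4e\eta B/\sigma)^{\sigma t}$. Fix $\eta$ so that this is at most $2e^{-qt}$, and exclude this event.

*Step 2: flat points.* Let $h$ witness $\mathcal B_t(0)$, and put $Q=h^2-4$. The uncrowded points of $I$ have disjoint $\eta/n$-neighborhoods. Call such a point *flat* if $|h|\le2$ on the whole left half or the whole right half of its neighborhood. If it is not flat, $Q$ has a zero in each half.

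Divide $I$ into $J$ equal closed cells. Call a cell *low* if $|h|\le e^{2\xi t}$ on it. We claim that, for a large constant $J$, every cell with at least $\sigma t/J$ flat points is low.

Such a cell lies in an interval of length $\ell=3Mt/(Jn)$ in which $\{|h|\le2\}$ has measure at least $\theta\ell$, where $\theta=\sigma\eta/(3M)$. Choose $k=\lceil\xi t/\log(2e/\theta)\rceil$ nodes in that set, with gaps at least $\theta\ell/k$. The algebraic interpolant of $h$ at these nodes is bounded on the interval by $2(2e/\theta)^k$. By Bernstein's inequality, the remainder is at most $e^{2t}(\pi en\ell/k)^k$, which is at most $1$ for large $J$. This proves the claim.

*Step 3: counting zeros.* Let $E$ be the union of $\mathbb T\setminus I$ and the low cells. It is one of at most $2^J$ fixed sets, it omits the origin, and $|Q|\le e^{4\xi t}$ on it. All but $2\sigma t$ of the sample points outside $E$ have two zeros of $Q$ in their own neighborhoods.

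Since $Q$ has at most $2\beta n$ zeros, $E$ contains at least $(1-\beta)n/2$ sample points. For a fixed $E$ with $|E|<\mu$, this has probability at most $2^n\mu^{(1-\beta)n/2}\le e^{-qt}$.

Suppose now that $|E|\ge\mu$. As a function of $e^{2\pi ix}$, $Q$ has poles of order at most $\beta n$ at $0$ and $\infty$. The maximum principle on $\widehat{\mathbb C}\setminus E$ gives the Bernstein–Walsh inequality with the zeros retained:
$$2t-2\le\log|h(0)^2-4|\le4\xi t+2\beta n\gamma-\sum_{Q(z)=0}G(z).$$
By (8), $G$ is unimodal on each arc of $\mathbb T\setminus E$. Hence $G_H=\min(G,H)$ has total variation at most $2HJ$, and the last sum is at least $2\sum_iG_H(x_i)-4H\sigma t-2HJ$. For large $t$, it follows that
$$\beta n\gamma-\sum_iG_H(x_i)\ge(1-5\xi)t.\tag{9}$$

*Step 4: the probability of (9).* Fix $E$. Since $\int e^{-qG}\ge\mu$, Proposition 2 gives
$$\Big(\int e^{-qG_H}\Big)^n\le\Big(1+\frac{e^{-qH}|I|}{\mu}\Big)^ne^{-q\beta n\gamma}\le e^{\xi t-q\beta n\gamma}.$$
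By Markov's inequality, (9) has probability at most $e^{-qt+(5q+1)\xi t}$. Summing over the sets $E$ and adding the excluded event gives at most $a_te^{-qt}$ for large $t$. □

### 4.3. Analysis below the threshold

**Lemma 3.** *In the setting of Theorem 2, fix $\xi\in(0,1/2)$. With probability tending to one, some $h\in V_m$ has $\|h\|_X\le\log^2n$ and $\|h\|_\infty\ge n^{(1-2\xi)/q}$.*

**Proof of Theorem 2** Since $\|h\|_\infty^2\le s\|h\|^2$, Lemma 3 gives $\|(ZZ^\top)^{-1}\|\ge n^{2/q-1-o(1)}$ in probability.

For the other direction, Lemma 1 applies with any exponent below $q$, so $\mathrm E\Lambda(x)^{q'}\le C$ for every $0<q'<q$. By Bernstein's inequality, $\sup\Lambda$ is at most twice the maximum of $\Lambda$ over a grid of $O(n)$ points. Hence, in probability, $\sup\Lambda\le n^{1/q+o(1)}$. Letting $q'\uparrow q$ in the bound $\int K\le(\sup\Lambda)^{2-q'}\int\Lambda^{q'}$ gives $\operatorname{tr}(ZZ^\top)^{-1}\le n^{2/q-1+o(1)}$.

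Fix $n$ and let $k\to\infty$. By the Riemann–Lebesgue lemma, $(x_i,kx_i)_{i\le n}$ converges in law to independent uniform pairs $(x_i,u_i)$. In this limit, the labels are $\varepsilon\zeta_i$, where $\zeta_i=\sqrt2\cos2\pi u_i$. Then
$$\mathrm E[\|\widehat g\|^2\mid X]=\varepsilon^2\operatorname{tr}(ZZ^\top)^{-1},\qquad\|\widehat g\|^2\ge\varepsilon^2(v^\top\zeta)^2\|(ZZ^\top)^{-1}\|$$
for a unit vector $v$ determined by $X$.

Uniformly in $v$, we have $\Pr(|v^\top\zeta|\le1/\log n)\to0$. If some $|v_i|\ge(\log n)^{-1/2}$, this follows by conditioning on the other coordinates. Otherwise it follows from the Berry–Esseen theorem. So $\|\widehat g\|^2=\varepsilon^2n^{2/q-1+o(1)}$ in the limiting model, and also for sufficiently large $k_n$. Finally, $\|\widehat g-f\|^2=\|\widehat g\|^2+\varepsilon^2$. □

**Proof of Lemma 3** With probability tending to one, $X$ is contained in a suitably coupled Poisson process of intensity $n_1=n+n^{2/3}$. Take a maximal family of disjoint arcs of half-length $\ell=T/n_1$. For an arc centered at $y$, let
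$$Y=\pi b(q)T-\sum_x\operatorname{arcsech}(|x-y|/\ell),$$
where the sum is over its Poisson points. Campbell's formula gives $\log\mathrm Ee^{\theta Y}=\pi T\theta(b(q)-b(\theta))$.

With $v=-\pi qb'(q)>0$, Cramér's theorem gives $\Pr(Y\ge vT)=e^{-(qv+o(1))T}$. Choose $T=(1-\xi)\log n/(qv)$. By independence, some arc has $Y\ge vT$ with probability tending to one. We may also assume that every arc of length $\log n/n$ contains $O(\log n)$ points, and that no point lies within $n^{-3}$ of an endpoint in our family. Center the selected arc $I$ at $0$.

We now use Faber's construction. Put $\tau=\tan\pi\ell$ and $\omega=\tau\cot\pi x=(\zeta+1/\zeta)/2$, with $|\zeta|\le1$. The complement of $I$ corresponds to $|\zeta|=1$, and the origin to $\zeta=0$. The sample points of $I$ correspond to points $\zeta_i\in(-1,1)$. Let $\varrho=e^{-\operatorname{arcsinh}\tau}$ and $m_0=m-\lfloor n/\log n\rfloor$, and define
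$$\Phi(\zeta)=\Big(\frac{1+\varrho^2\zeta^2}{\zeta^2+\varrho^2}\Big)^{m_0}\prod_i\frac{\zeta-\zeta_i}{1-\zeta_i\zeta}.$$
Uniformly in $i$, we have $\log(1/|\zeta_i|)=\operatorname{arcsech}(|x_i|/\ell)+o(1)$. Also, $2m_0\log(1/\varrho)=(\pi b(q)+o(1))T$. Thus $\log|\Phi(0)|\ge vT-o(\log n)$.

Let $\Phi_-$ be the sum of the principal parts of $\Phi$ at $\pm i\varrho$, and put $h_0=\Phi_-(\zeta)+\Phi_-(1/\zeta)$. This is a real rational function of $\omega$ whose only poles are at $\pm i\tau$, of order at most $m_0$. Since $e^{2\pi ix}=(\omega+i\tau)/(\omega-i\tau)$, we have $h_0\in V_{m_0}$.

On the unit circle, $|\Phi|=1$ and $|\Phi'|\le n^C$. The integral formula for the conjugate function therefore gives $|\Phi_-|\le C\log n$ there. The difference $h_0-\Phi$ is analytic in the disc, so it is bounded by $C\log n$ throughout. Consequently, $|h_0|\le C\log n$ on $X$, while at $x=0$ we have $|h_0|\ge|\Phi(0)|-C\log n$.

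Take $h=h_0D_{m-m_0}$. Since $\|D_{m-m_0}\|_X^2\le C\log n$, it has both required properties. □

### 4.4. Analysis without unlabeled examples

**Proof of Theorem 3** Write $\|h\|_n^2=\|h\|_X^2/n$, and let $\ell=\lfloor cn/\log n\rfloor$ for a small $c$. By the matrix Chernoff bound (Cohen et al., 2013), with probability tending to one, $\frac12\|h\|^2\le\|h\|_n^2\le\frac32\|h\|^2$ for all trigonometric polynomials of degree $\ell$. By modulation, the same holds on every block of $2\ell+1$ consecutive frequencies.

Summing over blocks and using $p>1$, the part $h_1$ of $h$ above frequency $\ell$ satisfies $\|h_1\|+\|h_1\|_n\le C\ell^{-p/2}\|h\|_{\mathcal H_\kappa}$. Let $\widehat\lambda_j$ be the eigenvalues of $\widehat L_n$. The triangle inequality and the min-max principle give
$$\|h\|\le C\|h\|_n+C\ell^{-p/2}\|h\|_{\mathcal H_\kappa},\qquad\widehat\lambda_{s+1}\le C\ell^{-p}.\tag{10}$$

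Fix $\eta<(1-1/\alpha)/2$. On average, at least $(1-2\eta)n$ sample points have no neighbor within $\eta/n$. By bounded differences, at least $s$ do so with probability tending to one. For $j=\lceil n/\eta\rceil$, the matrix of $D_j(x-x')^2$ on these points is at least $I/2$, by diagonal dominance. Comparing Fourier coefficients shows that $\kappa-cj^{1-p}D_j^2$ is positive semidefinite. Interlacing then gives $\widehat\lambda_s\ge cn^{-p}$.

Write $f=g+u$. The fit of $g$ is its $\mathcal H_\kappa$-orthogonal projection $\Pi g$ onto the top $s$ eigenfunctions, so
$$\|g-\Pi g\|_n^2\le\widehat\lambda_{s+1}R^2,\qquad\|g-\Pi g\|_{\mathcal H_\kappa}\le R.$$
The fit of $u$ satisfies $\|\widehat u\|_n\le\|u\|_n$ and $\|\widehat u\|_{\mathcal H_\kappa}^2\le\|u\|_n^2/\widehat\lambda_s$. Apply (10) to $g-\Pi g$ and to $\widehat u$, and use $\mathrm E\|u\|_n^2\le\varepsilon^2$. □

## 5. Conclusions

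Least squares on the top Sobolev eigenfunctions needs only a constant number of random labels per eigenfunction. The threshold is $\pi/(4-\pi)$ on the circle and $1$ on every torus of higher dimension. We have not decided the critical ratio $n/s=\alpha_1$, and our constants are not explicit. It also remains to find how many unlabeled examples trigger the loss in Theorem 2, and to treat domains with boundary.
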